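# The Triple Momentum Rate for Monotone Inclusions, with the Exact Gradient Complexity of Every Block

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a first-order method for the inclusion $0\in\nabla f(x)+B(x)$, where $f$ is $m$-strongly convex with $L$-Lipschitz gradient and $B$ is any maximal monotone operator. With one gradient and one resolvent per iteration, it converges at the triple momentum rate $1-\sqrt{m/L}$. This rate was known when $B$ is a subdifferential, and we show that the known recursion can cycle otherwise. If $f$ is a sum of functions of separate blocks coupled by $B$, the method attains the triple momentum rate of every block simultaneously, each measured in that block's own gradient evaluations. A finite-horizon version attains the exact minimax error for every vector of gradient budgets. When $B$ is Lipschitz, the same rates hold without resolvents.**

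***Index Terms*—Optimization algorithms, monotone inclusions, saddle-point problems, oracle complexity.**

## I. Introduction

We study the problem of finding $x_\star\in\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}$ such that

$$0\in\nabla f(x_\star)+B(x_\star),\qquad f(x)=\sum_{i=1}^p f_i(x_i).\tag{1}$$

Each $f_i$ is $m_i$-strongly convex with $L_i$-Lipschitz gradient. The operator $B$ is maximal monotone and may couple the blocks arbitrarily. The sum $\nabla f+B$ is maximal and strongly monotone, so $x_\star$ exists and is unique. Unconstrained minimization is the case $p=1$, $B=0$. Problem (1) also covers variational inequalities, monotone games, and saddle-point problems such as

$$\min_{x_1}\max_{x_2}\ f_1(x_1)+x_2^TAx_1-f_2(x_2).\tag{2}$$

Take $p=1$ and $\kappa=L/m$ for the moment. Forward-backward splitting solves (1) with rate $(\kappa-1)/(\kappa+1)$. For $B=0$, the triple momentum (TM) method of Van Scoy, Freeman, and Lynch [1] has the faster rate $\rho=1-1/\sqrt\kappa$. Taylor and Drori [2] refined it to the information-theoretic exact method (ITEM), whose error bound equals the lower bound of [3] at every iteration. On the original problem class in high dimension, neither the rate nor the constant can therefore be improved further.

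Upadhyaya, Thomsen, Dieuleveut, and Taylor [4] recently extended both guarantees to $B=\partial g$ with $g$ convex. Their methods, Prox-TMM and Prox-ITEM, are the closest to ours. Their proofs use the values of $g$, which have no counterpart for a general monotone operator.

Accelerated methods for operators that are not gradients appear in [5]–[8]. Sliding methods [9], [10] separate the costs of the different oracles, and for (2) the method of [10] has the optimal order for each oracle. These results determine the number of evaluations up to constant factors. To our knowledge, none attains the rate $\rho$.

This letter extends [1, Th. 1] and the guarantees of [2], [4] in three ways.

1. The TM rate and the exact ITEM bound hold for every maximal monotone $B$.
2. Each block needs only the number of gradients dictated by its own condition number. This gives the exact minimax error for every budget $(N_1,\dots,N_p)$. It improves on [4] even for $B=\partial g$, since Prox-ITEM evaluates all blocks equally often.
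3. For Lipschitz $B$, the rates persist when resolvents are replaced by evaluations of $B$.

Section II states the method and its guarantees, and Section III proves the main theorem. Section IV shows that the Prox-TMM recursion can fail on (1), and Section V concludes. The Appendix treats Lipschitz operators.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\Psi^N$ is the $N$-fold iterate of a map $\Psi$. We set $v_\star=-\nabla f(x_\star)\in B(x_\star)$. The index $i$ is dropped in formulas about a single block.

## II. Main Result

*Definition 1 (Problem Class):* For $0<m<L$, let $\mathcal S_{m,L}$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. In (1) we assume $f_i\in\mathcal S_{m_i,L_i}$ and write

$$q_i=\frac1{\kappa_i}=\frac{m_i}{L_i},\qquad \rho_i=1-\sqrt{q_i},\qquad \omega_i=\frac{m_i}{1+q_i},\qquad \|x\|_\omega^2=\sum_i\omega_i\|x_i\|^2 .$$

For $p=1$, the norm $\|\cdot\|_\omega$ is a multiple of the Euclidean norm.

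The method stores an estimate $x$ of $x_\star$, an estimate $v$ of $v_\star$, and a third vector $u\in\mathbb R^n$. It also keeps a weight $a_i>0$ for each block and one scalar clock $t$ shared by all blocks. A parameter $\sigma\in\{0,1\}$ selects the version. For each block define

$$s(a)=\sqrt{\frac{q(\sigma+a)}{a}},\qquad \gamma(a)=\frac1{L\,s(a)},\qquad h(a)=\frac{2a\,s(a)}{1+q},$$

$$\Psi(a)=\frac{(1+q)a+2q\sigma+2\sqrt{q(a+\sigma)(a+q\sigma)}}{(1-q)^2},\qquad \tau(a)=a\,\frac{1+s(\Psi(a))}{1+q}.\tag{3}$$

We write $\gamma_i,h_i,\tau_i$ for the values at the current weight $a_i$. There are two kinds of steps.

A *gradient step* acts on one block. With $a_+=\Psi(a)$, it performs

$$\begin{aligned}
y&=x+\frac{a}{(1-q)a_+}\Big(u-x-\frac vL\Big),\\
x&\leftarrow x-\gamma(a_+)\big(\nabla f(y)+v-m(y-x)\big),\\
u&\leftarrow y-\nabla f(y)/L,\qquad a\leftarrow a_+ .
\end{aligned}\tag{4}$$

A *resolvent step* acts on all blocks and moves the clock from $t$ to a given $t'>t$. With $\Gamma=\operatorname{diag}(\gamma_iI_{n_i})$, it computes

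$$z=(I+\Gamma B)^{-1}(x+\Gamma v),\qquad \xi=z-x,\qquad \lambda_i=\frac{t'-t}{t'-a_i+h_i},$$

and sets

$$x_i\leftarrow x_i+\lambda_i\xi_i,\qquad v_i\leftarrow v_i-\lambda_i\xi_i/\gamma_i,\qquad t\leftarrow t'.\tag{5}$$

The point $z$ exists and is unique, because $\Gamma B$ is maximal monotone for the inner product given by $\Gamma^{-1}$.

*Definition 2 (Multirate TM Method):* Given $x^0$, set $x=x^0$, $v=-\nabla f(x^0)$, and $u_i=x_i^0-\nabla f_i(x_i^0)/L_i$. Then repeat:

1. Take a resolvent step to $t'=\min\{T,\tau_1,\dots,\tau_p\}$. If $t'=T$, stop.
2. Take a gradient step on each block with $\tau_i=t$.

The *stationary version* uses $\sigma=0$ and $T=\infty$, and starts from $t=a_1=\dots=a_p=1$.

The *finite-horizon version* with budgets $N_1,\dots,N_p\ge1$ uses $\sigma=1$ and $T=\min_i\Psi_i^{N_i}(0)$, and starts from $t=0$. The initial weight $a_i$ is the unique number in $(0,\Psi_i(0)]$ whose orbit under $\Psi_i$ contains $T$.

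For $p=1$, the stationary version has constant parameters after its first resolvent step. With $\gamma=1/\sqrt{mL}$, it reads

$$\begin{aligned}
y_k&=x_k+\tfrac{\rho}{2-\rho}\,(u_k-x_k-v_k/L), & u_{k+1}&=y_k-\nabla f(y_k)/L,\\
\tilde x_k&=x_k-\gamma\big(\nabla f(y_k)+v_k-m(y_k-x_k)\big), & z_k&=(I+\gamma B)^{-1}(\tilde x_k+\gamma v_k),\\
x_{k+1}&=\tilde x_k+\lambda(z_k-\tilde x_k), & v_{k+1}&=v_k-\lambda(z_k-\tilde x_k)/\gamma,
\end{aligned}\tag{6}$$

where

$$\lambda=1-\frac{\rho^2}{2+\rho}.$$

If $B=0$ and $v$ is started at zero, (6) is the TM method in the form of [2, Sec. 2.2]. If $\lambda$ is replaced by $1$, it is the Prox-TMM recursion [4, Alg. 2], whose variables $z^k$ and $x^k$ are our $x_k$ and $u_k-v_k/L$.

For the main theorem, let

$$R_i(N)=\big(1+\Psi_i^N(0)\big)^{-1/2}\qquad(\sigma=1).$$

Comparing (3) with [2] shows that $\Psi^N(0)=qA_N$, where $A_N$ is the ITEM sequence. Thus $R_i(N)$ is the error bound of ITEM for minimizing $f_i$ alone.

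**Theorem 1 (Multirate TM Method):** *Let $f_i\in\mathcal S_{m_i,L_i}$, let $B$ be maximal monotone, and let $x^0\in\mathbb R^n$.*

*(a) Consider the stationary version at any moment, and let $N_i$ be the number of evaluations of $\nabla f_i$ made so far. Then*

$$\|x-x_\star\|_\omega\le \frac{c}{\sqrt t}\le c\,\min_i\rho_i^{\,N_i-2},\qquad c^2=\tfrac53\,(x^0-x_\star)^T\big(\nabla f(x^0)-\nabla f(x_\star)\big).\tag{7}$$

*(b) The finite-horizon version evaluates each $\nabla f_i$ at most $N_i$ times and uses at most $1+\sum_i(N_i-1)$ resolvents. Its output satisfies*

$$\|x-x_\star\|_\omega\le\max_iR_i(N_i)\,\|x^0-x_\star\|_\omega\le2\max_i\rho_i^{\,N_i}\,\|x^0-x_\star\|_\omega .\tag{8}$$

Section III contains the proof. The first bound in (8) cannot be improved.

**Corollary 1 (Exact Minimax Error):** *Consider deterministic methods that know $B$ completely and make at most $N_i$ queries for the value and gradient of $f_i$, the first at $x_i^0$. If the dimensions $n_i$ are large enough in terms of the budgets, the smallest achievable worst-case value of $\|x-x_\star\|_\omega/\|x^0-x_\star\|_\omega$ is exactly $\max_iR_i(N_i)$.*

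*Proof:* Theorem 1(b) gives the upper bound. For the lower bound we use [3, Cor. 4], in the form given in [2, Sec. 2.3]. In sufficiently large dimension, for any deterministic method that starts at $x^0$ and makes $N$ first-order queries, there is an $f\in\mathcal S_{m,L}$ with minimizer $x_\star\ne x^0$ for which the output satisfies

$$\|x-x_\star\|^2\ge\frac{\|x^0-x_\star\|^2}{1+qA_N}.$$

Choose $i$ maximizing $R_i(N_i)$. Take $B=0$ and $f_l(x_l)=\frac{m_l}2\|x_l-x_l^0\|^2$ for $l\ne i$. The initial error then lies entirely in block $i$, and the method acts on $f_i$ as a deterministic method with $N_i$ queries. The quoted bound applies. ∎

Since $\Psi(a)/a\to\rho^{-2}$ as $a\to\infty$, we have $R_i(N)^{1/N}\to\rho_i$. Hence each rate in (7) is also optimal.

The resolvent of $B$ may be expensive, as in (2). The next result, proved in the Appendix, avoids it.

**Theorem 2 (Lipschitz Coupling):** *Let $B=B_0+F$, where $B_0$ is maximal monotone and $F:\mathbb R^n\to\mathbb R^n$ is monotone. Suppose that, for some $M>0$ and all $x,x'$,*

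$$\sum_i\omega_i^{-1}\|F_i(x)-F_i(x')\|^2\le M^2\|x-x'\|_\omega^2 .\tag{9}$$

*The resolvent steps of the stationary version can be replaced by forward steps so that (7) still holds. Each forward step uses two evaluations of $F$ and one resolvent of $B_0$. At any moment, the number of forward steps taken is at most*

$$\sum_iN_i\Big(1+4\big(1+2M\sqrt{q_i}\big)\ln\frac{12}{\rho_i^2}\Big).\tag{10}$$

We now translate these bounds into iteration counts. To reach $\|x-x_\star\|_\omega\le\epsilon<c$, it suffices to run until $t\ge c^2/\epsilon^2$. By (7), this takes

$$N_i\le2+\frac{\ln(c/\epsilon)}{\ln(1/\rho_i)}\le2+\sqrt{\kappa_i}\,\ln(c/\epsilon)$$

evaluations of $\nabla f_i$. If all $\kappa_i\ge2$, then (10) is at most $21\sum_iN_i+40pM(2+\ln(c/\epsilon))$. For (2) we may take $B_0=0$ and $M=2\|A\|/\sqrt{m_1m_2}$, so only gradients and matrix-vector products are used. Table I compares the guarantees.

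**TABLE I.** Evaluations of $\nabla f_i$ per unit of $\ln(1/\epsilon)$, for small $\epsilon$ and large condition numbers. Blocks are rescaled to have equal $m_i$.

| Method | Operator $B$ | Evaluations |
|---|---|---|
| TM [1], ITEM [2] | $0$ | $\sqrt{\kappa_i}$ |
| Prox-TMM, Prox-ITEM [4] | subdifferential | $\max_l\sqrt{\kappa_l}$ |
| Sliding [10] | bilinear coupling (2) | $O(\sqrt{\kappa_i})$ |
| Multirate TM | any maximal monotone | $\sqrt{\kappa_i}$ |
| Lower bound [3] | already for $B=0$ | $\sqrt{\kappa_i}$ |

*Remark 1:* The optimality claims concern evaluations of the $\nabla f_i$. We do not claim that the number of calls to $B$ is minimal. For weakly coupled instances of (2), the method of [10] needs fewer matrix-vector products in order of magnitude.

## III. Analysis

We construct one Lyapunov function that neither kind of step increases. We first record the properties of the parameters.

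**Lemma 1:** *Let $a>0$, $a_+=\Psi(a)$, and $s_+=s(a_+)$. Then*

$$(1+q)a_+-a=2a_+s_+,\qquad (1+q)\big(a_+-\tau(a)\big)=s_+(2a_+-a),\tag{11}$$

$$a_+-h(a_+)=\frac a{1+q}<a<\tau(a)<\min\Big\{a_+,\ a+\frac{h(a)}2\Big\}.\tag{12}$$

*For $\sigma=1$, the first identity in (11) also holds at $a=0$.*

*Proof:* By the quadratic formula, $a_+$ is the larger root of $((1+q)a_+-a)^2=4qa_+(\sigma+a_+)$. Since $a_+>a$, taking square roots gives the first identity. Subtracting $as_+$ from both sides gives the second, which implies $\tau(a)<a_+$. The equality in (12) restates the first identity. Finally,

$$\tau(a)-a=\frac{a(s_+-q)}{1+q},\qquad q<\sqrt q\le s_+\le s(a),$$

so $0<\tau(a)-a<h(a)/2$. ∎

It follows that the method maintains

$$a_i-h_i\le t\le\tau_i<a_i+h_i\qquad\text{for all }i.\tag{13}$$

Initially this is clear for the stationary version. For the finite-horizon version, $a\le\Psi(0)$ gives $s(a)\ge s(\Psi(0))=(1+q)/2$, so $a-h(a)\le0$. Resolvent steps preserve (13) by the choice of $t'$. After a gradient step, (12) gives $a_+-h(a_+)<t<a_+<\tau(a_+)$. In particular, every resolvent step has $t'>t$ and $0<\lambda_i\le1$.

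The only property of the $f_i$ that we use is the interpolation inequality.

**Lemma 2** ([11, Th. 4])**:** *Let $f\in\mathcal S_{m,L}$. For any $y,y'$, with $\Delta y=y-y'$ and $\Delta g=\nabla f(y)-\nabla f(y')$,*

$$D(y,y'):=(1-q)\big[f(y)-f(y')-\nabla f(y')^T\Delta y\big]-\frac{\|\Delta g\|^2}{2L}-\frac m2\|\Delta y\|^2+q\,\Delta g^T\Delta y\ \ge\ 0 .$$

Put $U(y)=y-\nabla f(y)/L$ and $W(y)=\nabla f(y)-my$. Expanding the squares gives

$$D(y,y')=\varphi(y)-\varphi(y')-W(y')^T\big(U(y)-U(y')\big),\tag{14}$$

where $\varphi(y)=(1-q)f(y)-\frac1{2L}\|\nabla f(y)\|^2-\frac m2\|y\|^2+q\,y^T\nabla f(y)$.

Let $e=x-x_\star$ and $d=v-v_\star$. Let $\bar y_i$ be the last point at which $\nabla f_i$ was evaluated, so that $u_i=U_i(\bar y_i)$. For each block set

$$Q_{a,t}(e,d)=\frac{m(\sigma+a)\|e\|^2+a\|d\|^2/L}{1+q}+(a-t)\,e^Td .\tag{15}$$

The Lyapunov function is

$$V=\sum_i\Big[Q_{a_i,t}(e_i,d_i)+\frac{a_i}{1+q_i}\,D_i(\bar y_i,x_{\star,i})\Big].$$

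For $p=1$ and $d=0$ it is a multiple of the potential in [2], and a term in $\|d\|^2$ also appears in [4]. The additional ingredient here is the cross term $(a_i-t)e_i^Td_i$. It lets the monotonicity of $B$ enter with the same weight $t$ in every block, while the weights $a_i$ jump at different times.

**Lemma 3 (Gradient Step):** *A gradient step taken when $t=\tau(a)$ does not increase $V$.*

*Proof:* Only one block changes. Let $x,e,d,u,\bar y$ denote its values before the step. Put $r=\nabla f(y)+v-m(y-x)$ and $\gamma_+=\gamma(a_+)$, so the new error is $e-\gamma_+r$. By (14),

$$\begin{aligned}
&a_+D(y,x_\star)-aD(\bar y,x_\star)+aD(\bar y,y)+(a_+-a)D(x_\star,y)\\
&\qquad=\big(W(y)-W(x_\star)\big)^T\big(a_+U(y)-au-(a_+-a)U(x_\star)\big).
\end{aligned}$$

The first factor on the right is $r-d-me$. For the second, note that $U(y)=x+v/L+(1-q)(y-x)-r/L$. The choice of $y$ in (4) then gives

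$$a_+U(y)-au=(a_+-a)(x+v/L)-a_+r/L .$$

Also $U(x_\star)=x_\star+v_\star/L$, so the second factor is $(a_+-a)(e+d/L)-a_+r/L$. Dropping the two nonnegative terms on the left and expanding, we obtain

$$a_+D(y,x_\star)-aD(\bar y,x_\star)\le-E_1-E_2,\tag{16}$$

where

$$\begin{aligned}
E_1&=(a_+-a)(d+me)^T(e+d/L),\\
E_2&=\frac{a_+}L\|r\|^2-r^T\Big[\big((1+q)a_+-a\big)e+\frac{2a_+-a}L\,d\Big].
\end{aligned}$$

Directly from (15),

$$(1+q)\big[Q_{a_+,t}(e,d)-Q_{a,t}(e,d)\big]=E_1 .\tag{17}$$

Since $m(\sigma+a_+)=La_+s_+^2$ and $t=\tau(a)$, the identities (11) yield

$$m(\sigma+a_+)\gamma_+^2=\frac{a_+}L,\qquad 2m(\sigma+a_+)\gamma_+=(1+q)a_+-a,\qquad (1+q)(a_+-t)\gamma_+=\frac{2a_+-a}L .$$

Therefore

$$(1+q)\big[Q_{a_+,t}(e-\gamma_+r,d)-Q_{a_+,t}(e,d)\big]=E_2 .\tag{18}$$

Adding (16), (17), and (18) proves the lemma. ∎

The next lemma advances the clock using any point of the graph of $B$. It is written in the reflected variables $x\pm\gamma v$ familiar from Douglas–Rachford splitting [12].

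**Lemma 4 (Clock Step):** *Suppose $a_i-h_i\le t<t'<a_i+h_i$ for all $i$. Let $b\in B(z)$, $\xi=z-x$, $\zeta=b-v$, and*

$$\lambda_i=\frac{t'-t}{t'-a_i+h_i},\qquad \nu_i=\frac{t'-t}{a_i+h_i-t'}.$$

*Define $x',v'$ by*

$$\begin{aligned}
x_i'-\gamma_iv_i'&=x_i-\gamma_iv_i+\lambda_i(\xi_i-\gamma_i\zeta_i),\\
x_i'+\gamma_iv_i'&=x_i+\gamma_iv_i-\nu_i(\xi_i+\gamma_i\zeta_i).
\end{aligned}\tag{19}$$

*Replacing $(x,v,t)$ by $(x',v',t')$ does not increase $V$, provided that*

$$S:=\sum_i\frac{(1-\lambda_i)\|\xi_i-\gamma_i\zeta_i\|^2-(1+\nu_i)\|\xi_i+\gamma_i\zeta_i\|^2}{4\gamma_i}\ \ge\ 0 .\tag{20}$$

*In particular, resolvent steps do not increase $V$.*

*Proof:* In each block, $h/(2\gamma)=m(\sigma+a)/(1+q)$ and $h\gamma/2=a/(L(1+q))$. Hence

$$4\gamma\,Q_{a,t}(e,d)=(t-a+h)\|e-\gamma d\|^2+(a+h-t)\|e+\gamma d\|^2 .\tag{21}$$

Let $\delta=t'-t$, $\hat e=e+\xi=z-x_\star$, and $\hat d=d+\zeta=b-v_\star$. Add to (21) the identity

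$$-4\gamma\delta\,\hat e^T\hat d=\delta\|\hat e-\gamma\hat d\|^2-\delta\|\hat e+\gamma\hat d\|^2 .$$

For scalars with $\alpha+\beta\neq0$ and vectors $P,\Delta$, we have

$$\alpha\|P\|^2+\beta\|P+\Delta\|^2=(\alpha+\beta)\Big\|P+\frac\beta{\alpha+\beta}\Delta\Big\|^2+\frac{\alpha\beta}{\alpha+\beta}\|\Delta\|^2 .$$

Apply this with $(\alpha,\beta)=(t-a+h,\delta)$ to $P=e-\gamma d$, and with $(\alpha,\beta)=(a+h-t,-\delta)$ to $P=e+\gamma d$. Dividing by $4\gamma$ and summing over the blocks gives

$$V=V'+\delta\,(z-x_\star)^T(b-v_\star)+\delta S,$$

where $V'$ is the new value. The middle term is nonnegative because $B$ is monotone. Thus $V'\le V$ when $S\ge0$.

In a resolvent step, $b=v-\Gamma^{-1}\xi$ belongs to $B(z)$, and $\xi_i+\gamma_i\zeta_i=0$. Then (19) is (5), and (20) holds because $\lambda_i\le1$. ∎

*Proof of Theorem 1:* Initially $\bar y=x^0$, and in each block

$$U(x^0)-U(x_\star)=e+d/L,\qquad W(x^0)-W(x_\star)=-(d+me).$$

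By Lemma 2 and (14),

$$D(x^0,x_\star)\le D(x^0,x_\star)+D(x_\star,x^0)=-\big(m\|e\|^2+(1+q)e^Td+\|d\|^2/L\big).$$

This cancels all terms of (15) that contain $a$. Let $t_0$ be the initial clock value. By Lemmas 3 and 4, throughout the run

$$V\le\sigma\|x^0-x_\star\|_\omega^2+t_0\,(x^0-x_\star)^T\big(\nabla f(x^0)-\nabla f(x_\star)\big).\tag{22}$$

*(a)* For $\sigma=0$ we have $s=\sqrt q$, $\Psi(a)=a/\rho^2$, and

$$a<\tau(a)=a\,\frac{1+\sqrt q}{1+q}\le\frac54a .$$

While a block has weight $a$, the clock lies in $[\tau(\rho^2a),\tau(a)]$. As $t$ crosses this interval, $\chi=(t-a)/h$ increases over

$$-1+\frac{\rho^2}2\le\chi\le\frac\rho2 .\tag{23}$$

Minimizing (21) over $d$ gives $Q_{a,t}\ge\omega\,a(1-\chi^2)\|e\|^2$. At the two endpoints, $a(1-\chi^2)$ equals $\rho^2a(1-\rho^2/4)$ and $a(1-\rho^2/4)$, respectively. In both cases it is at least $\frac34\cdot\frac45\,t=\frac35t$. By concavity in $t$, this bound holds on the whole interval.

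Thus $V\ge\frac35t\|e\|_\omega^2$, and (22) with $t_0=1$ gives $\|e\|_\omega\le c/\sqrt t$.

If $N_i\ge2$, the last evaluation of $\nabla f_i$ occurred at clock value $\tau(a)>a$ with $a=\rho_i^{-2(N_i-2)}$. Hence $t\ge\rho_i^{-2(N_i-2)}$. This also holds for $N_i=1$ because $t\ge1$, and (7) follows.

*(b)* The map $\Psi$ is continuous and strictly increasing, with $\Psi(0)>0$ and $\Psi(a)\ge a/\rho^2$. So the intervals $(\Psi^k(0),\Psi^{k+1}(0)]$, $k\ge0$, partition $(0,\infty)$, and each is the bijective image of the first under $\Psi^k$. The initial weight $a$ of a block is therefore well defined. Since $T\le\Psi^N(0)$, it satisfies $\Psi^k(a)=T$ for some $k\le N-1$.

By (12), $\tau(\Psi^l(a))<T$ for $l<k$, while $\tau(T)>T$. The block thus takes exactly $k$ gradient steps. Counting the initialization, it uses at most $N$ gradients. Every resolvent step but the last is followed by a gradient step, which gives the resolvent count.

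At termination $a_1=\dots=a_p=t=T$, so all cross terms in $V$ vanish. From (22) with $t_0=0$,

$$(1+T)\|x-x_\star\|_\omega^2+T\sum_i\frac{\|v_i-v_{\star,i}\|^2}{m_i+L_i}\le\|x^0-x_\star\|_\omega^2 .$$

As $(1+T)^{-1/2}=\max_iR_i(N_i)$, this proves the first inequality in (8).

For the second, let $a\ge0$ and $a_+=\Psi(a)$. The first identity in (11) can be written in the two forms

$$1+a=\big(\sqrt{1+a_+}-\sqrt{qa_+}\big)^2,\qquad q+a=\big(\sqrt{a_+}-\sqrt{q(1+a_+)}\big)^2 .$$

Both bracketed quantities are positive, the second because $s_+\le(1+q)/2<1$. Taking square roots and adding gives

$$\sqrt{1+a}+\sqrt a\le\rho\big(\sqrt{1+a_+}+\sqrt{a_+}\big).$$

Iterating from $a=0$ yields $2\sqrt{1+\Psi^N(0)}\ge\rho^{-N}$, that is, $R(N)\le2\rho^N$. ∎

*Remark 2:* The proof compares points of the graph of $B$ only with $(x_\star,v_\star)$. Theorem 1 therefore holds for nonmonotone $B$ as well, provided that the resolvent points exist and $(z-x_\star)^T(b-v_\star)\ge0$ for all $b\in B(z)$.

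## IV. An Example

The recursion (6) differs from Prox-TMM only through the factor $\lambda<1$. This factor cannot be omitted.

**Proposition 1:** *There are $f\in\mathcal S_{m,L}$ on $\mathbb R^2$ with $\kappa=400$ and a monotone linear map $B$ for which (6) with $\lambda=1$ has an orbit of period four.*

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$. Let $s=m=1/20$ and $L=20$, so that $\gamma=1$ and $\rho=0.95$. Let $\mu=0.8-0.14j$, and let $\Pi$ be the projection onto the square with vertices $j^k\mu$. A projection onto a closed convex set is the gradient of a convex function and is 1-Lipschitz. Hence

$$\nabla f(y)=my+(L-m)\Pi(y)$$

defines some $f\in\mathcal S_{m,L}$.

The number $(1-\mu)\bar\mu=0.1404+0.14j$ has argument in $[-\pi/4,\pi/4]$. So $1-\mu$ lies in the normal cone of the square at $\mu$, and $\Pi(j^k)=j^k\mu$.

Let $B(x)=\beta x$, with $\beta\in\mathbb C$ to be chosen, and put $w=(L-m)\mu=(1-s^2)\mu/s$. We try

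$$y_k=j^k,\qquad x_k=Xj^k,\qquad v_k=\beta Xj^k,\qquad u_k=(1-s^2-sw)\,j^{k-1}.$$

The update of $u$ holds by construction. For $\lambda=1$, the remaining equations of (6) reduce to

$$j(1+\beta)X=\rho X-w,\qquad 1+s=2sX-\rho\big(j(1-s^2-sw)+s\beta X\big).$$

They are solved by

$$X=\frac{(1+s)(1+j\rho^2)}{s(2+\rho+j\rho^2)}\ne0,\qquad \beta=-1-j\rho+\frac{jw}X .$$

Finally,

$$\operatorname{Re}\beta=-1+\frac{\rho\,\big[0.8\,\rho^2(1+\rho)+0.14\,(2+\rho+\rho^4)\big]}{1+\rho^4}>-1+\frac{1.838}{1.815}>0,$$

so $B$ is monotone. ∎

In this example $x_\star=0$, and the Prox-TMM recursion started on the orbit stays at distance $|X|$ from it. On the same problem, the multirate TM method converges with rate $0.95$ by Theorem 1.

## V. Conclusion

In the worst case, coupling smooth strongly convex functions through an arbitrary maximal monotone operator costs no gradient evaluations beyond those needed to minimize them separately. The multirate TM method attains the triple momentum rate of each block simultaneously, and its finite-horizon version attains the exact minimax error for every budget vector. The exact trade-off between gradient evaluations and calls to $B$ is left open.

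## Appendix

We prove Theorem 2, so $\sigma=0$ throughout. The point of the graph of $B$ needed in Lemma 4 is produced by Tseng's forward-backward-forward construction [13]. Condition (20) then acts as a relative error test of the kind used by Solodov and Svaiter [14].

### A. The Forward Step

Set

$$\eta_i=\frac{\gamma_i}{1+2M\omega_i\gamma_i},\qquad \varepsilon_i=\frac{\eta_i}{2\gamma_i},\qquad H=\operatorname{diag}(\eta_iI_{n_i}).$$

A *forward step* computes

$$z=(I+HB_0)^{-1}\big(x+H(v-F(x))\big),\qquad b=v-H^{-1}(z-x)+F(z)-F(x),$$

so that $b\in B(z)$. It then applies (19) with the largest $t'\le\min_i\tau_i$ for which $\lambda_i\le\varepsilon_i$ and $\nu_i\le\varepsilon_i$ for all $i$. By (23), this $t'$ exceeds $t$. Step 1 of Definition 2 is replaced by forward steps, repeated until $t=\min_i\tau_i$.

### B. Proof of Theorem 2

We first verify (20). We have $\xi_i+\eta_i\zeta_i=\eta_i(F_i(z)-F_i(x))$ and $2M\omega_i\eta_i\le1$. By (9),

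$$\sum_i\frac{\|\xi_i+\eta_i\zeta_i\|^2}{\eta_i}\le\frac M2\|\xi\|_\omega^2\le\frac14\sum_i\frac{\|\xi_i\|^2}{\eta_i}.$$

Expanding the left side gives

$$-\xi^T\zeta\ge\sum_i\Big(\frac{3\|\xi_i\|^2}{8\eta_i}+\frac{\eta_i\|\zeta_i\|^2}2\Big).$$

Since $\lambda_i,\nu_i\le\varepsilon_i$ and $\eta_i\le\gamma_i$,

$$S\ge-\xi^T\zeta-\sum_i\frac{\varepsilon_i}2\Big(\frac{\|\xi_i\|^2}{\gamma_i}+\gamma_i\|\zeta_i\|^2\Big)\ge-\xi^T\zeta-\frac14\sum_i\Big(\frac{\|\xi_i\|^2}{\eta_i}+\eta_i\|\zeta_i\|^2\Big)\ge0 .$$

By Lemma 4, forward steps do not increase $V$. The proof of Theorem 1(a) now applies unchanged.

It remains to count the steps. At most $\sum_iN_i$ of them end at $\min_i\tau_i$. Any other step has $\lambda_i=\varepsilon_i$ or $\nu_i=\varepsilon_i$ for some $i$, and we charge it to that block. Consider

$$\theta_i=\ln\frac{t-a_i+h_i}{a_i+h_i-t}=\ln\frac{1+\chi_i}{1-\chi_i}.$$

Every forward step increases $\theta_i$ by $\ln(1+\nu_i)-\ln(1-\lambda_i)$. A step charged to block $i$ increases it by at least $\ln(1+\varepsilon_i)\ge\varepsilon_i/2$. By (23), $\theta_i$ stays in $[\ln(\rho_i^2/4),\ln3]$.

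Hence at most $(2/\varepsilon_i)\ln(12/\rho_i^2)$ steps are charged to block $i$ while its weight is constant. In particular, each value $\min_i\tau_i$ is reached in finitely many steps. The weight of block $i$ has taken $N_i$ values, and

$$1/\varepsilon_i=2+4M\omega_i\gamma_i\le2+4M\sqrt{q_i}.$$

Summing over the blocks gives (10). ∎
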